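# The Value of Perfect Information about Machine Breakdowns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimizing total weighted completion time is NP-hard when the downtime of a machine is known, but an index rule solves the problem when failures are Poisson. We ask what knowledge of the downtime is worth. For $n$ jobs of known length on one machine, with Poisson failures and interrupted work resumed, the supremum of the ratio of optimal expected cost to wait-and-see cost is the root $\kappa_n\ge1$ of $\sum_{k=1}^n(2^k\kappa-1)^{-1}=1$. These constants increase to $1.3626\ldots$. The bound holds whenever mean downtime accrues at a constant rate, and it survives series-parallel precedence constraints. At a constant downtime rate on identical machines that stop together, the sharp constant for Smith's rule is $5/3$. On one machine with Poisson failures that destroy interrupted work, the worst ratio is $\ln n+O(1)$.

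**Keywords:** stochastic scheduling, machine breakdowns, value of perfect information, Smith's rule, subset sums.

## 1. Introduction

Birge and Dempster [1996, Section 4] introduce their operational level with an example in which randomness makes scheduling easier. Jobs are sequenced on one machine to minimize weighted completion time. With a known period of downtime the problem is NP-hard. With exponential times between failures it is solved by the weighted shortest processing time (WSPT) rule of Smith [1956], which orders jobs by nonincreasing ratio of weight to length (see Birge *et al* [1990]).

The easy problem and the hard problem can describe the same machine, seen without and with foresight. We ask how far apart their optimal values can be. In stochastic programming terms, we compare the optimal expected cost $RP$ of a nonanticipative policy with the *wait-and-see* value $WS$, the expected cost of scheduling optimally after all downtime has been revealed. Since $WS$ is the Lagrangian bound obtained by relaxing nonanticipativity with zero multipliers, the answer also limits the duality gap of that relaxation in this example.

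The closest earlier work is that of Epstein *et al* [2012]. They construct a sequence within a factor $4$ of the clairvoyant optimum for every downtime pattern, and a random sequence within a factor $e$, and they show that both factors are best possible. At a constant mean downtime rate, a standard argument recalled in Section 2 gives $3/2$. Stiller and Wiese [2010] and Höhn and Jacobs [2015] obtain tight guarantees for WSPT under nonlinear costs, and Kawaguchi and Kyan [1986] do so on parallel machines. Those three papers compare WSPT with a single best schedule, whereas our benchmark may change its schedule with the scenario. We have not found the sharp value of downtime information in the literature.

Table 1 summarizes our results. Job lengths are known and all jobs are available at time zero.

| Setting | Downtime | Policy | Worst ratio to $WS$ |
|---|---|---|---|
| One machine, $n$ jobs, resume | constant rate, or Poisson | WSPT or optimal | $\kappa_n\uparrow1.3626\ldots$ |
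| Same, series-parallel precedence | constant rate, or Poisson | optimal | $\kappa_n$ |
| One machine, resume | concave mean | WSPT | $(1+\sqrt3)/2$ |
| Parallel machines, resume | common, constant rate | WSPT | $5/3$ |
| Parallel machines, resume | common, Poisson | optimal | between $e/(e-1)$ and $5/3$ |
| One machine, $n$ jobs, repeat | Poisson | index rule or optimal | $\ln n+O(1)$ |

*Table 1. Suprema over the instances and downtime processes of each class.*

In Section 2, we reduce the resume model to a comparison between one schedule and a family of knapsack problems. In Section 3, we settle that comparison through an inequality for the gaps between subset sums. Sections 4 and 5 treat precedence constraints and parallel machines. In Section 6, we show that the value of information is unbounded when interrupted work is lost.

## 2. The Resume Model and Knapsack Relaxation.

The jobs $j\in J=\{1,\dots,n\}$ have lengths $p_j>0$ and weights $w_j\ge0$, with some weight positive. We write $p(I)$ and $w(I)$ for sums over $I\subseteq J$ and put $P:=p(J)$.

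We use *operating time*, measured on a clock that stops during repairs. A schedule is an ordinary nonpreemptive schedule on this clock, with completion times $C_j$. Downtime is a random measure $D$ on $[0,\infty)$ with locally finite mean, and job $j$ is delivered at calendar time $C_j+D[0,C_j)$. If $W(t):=\sum_jw_j1_{\{C_j>t\}}$ is the unfinished weight, the cost is

$$\sum_jw_j\big(C_j+D[0,C_j)\big)=\int_{[0,\infty)}W(t)\,\big(dt+D(dt)\big).\tag{1}$$

Under a nonanticipative policy, $W(t)$ is determined by the downtime in $[0,t)$, together with any independent randomization. Fixed schedules are such policies.

Downtime has *constant rate* $a$ if $\mathbb ED[0,t)=at$ for all $t$. Every stationary $D$ qualifies, including periodic maintenance with a uniformly random phase. In the *Poisson model*, failures occur at rate $\lambda$ and repair times are i.i.d. with mean $r$, independently of the failures, so that $a=\lambda r$. The compensation formula for the Poisson process then gives

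$$\mathbb E\int W(t)\,D(dt)=a\,\mathbb E\int W(t)\,dt\tag{2}$$

for every nonanticipative policy.

Let $W^*(t)$ be the least value of $W(t)$ over all schedules. On one machine this is the value of a knapsack problem, which is also the benchmark of Epstein *et al* [2012]. Define

$$S:=\min_{\text{schedules}}\int_0^\infty W(t)\,dt,\qquad K:=\int_0^\infty W^*(t)\,dt.$$

Thus $S$ is the optimal cost without downtime. The next result also applies with precedence constraints, and on parallel machines subject to a common $D$.

**Proposition 1.** *If downtime has constant rate $a$, then $RP\le(1+a)S$ and $WS\ge S+aK$. In the Poisson model, $RP=(1+a)S$, and $WS\to S+aK$ as $\lambda\to0$ with $a$ fixed.*

**Proof.** By (1), a fixed schedule has expected cost $(1+a)\int W\,dt$. Every schedule costs at least $S+\int W^*dD$ in every scenario. This proves the two inequalities, and (2) gives the equality.

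For the limit, use schedules without idle time, which finish by time $P$. If there is no failure in $[0,P)$, use a schedule attaining $S$. If there is exactly one, at time $\tau$, use a schedule attaining $W^*(\tau)$. Otherwise use any schedule. The first part of (1) then has mean at most $S+\lambda P^2w(J)$. Scenarios with one failure contribute at most $aK$ to the second part, and the others contribute at most $w(J)\,r\lambda P(1-e^{-\lambda P})$. Hence

$$WS\le S+aK+\lambda(1+a)P^2w(J).\qquad∎$$

The supremum of $RP/WS$ is therefore the supremum of $S/K$, and it is approached with rare, long repairs.

On one machine, $S=F+\frac12\sum_jw_jp_j$, where $F$ is the optimal cost when partly finished jobs earn proportional credit (see Eastman *et al* [1964]). Both $F$ and $\sum_jw_jp_j$ are at most $K$, so $S\le\frac32K$. To find the true constant, we first remove the weights by a familiar device (see Kawaguchi and Kyan [1986] and Schwiegelshohn [2011]).

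**Lemma 1.** *Suppose there are no precedence constraints, and fix a measure $\mu$ and a constant $c$. If $\int W\,d\mu\le c\int W^*d\mu$ for every list schedule of at most $n$ jobs with $w=p$, then the same inequality holds for every WSPT list schedule of $n$ jobs with arbitrary weights.*

**Proof.** Number the jobs in WSPT order and put $w_j^k:=p_j1_{\{j\le k\}}$. Then $w$ is a nonnegative combination of $w^1,\dots,w^n$. For a fixed schedule $W(t)$ is linear in the weights, while $W^*(t)$ is positively homogeneous and superadditive. Under the weights $w^k$, the jobs after $k$ can be deleted without changing either function. ∎

## 3. The Single Machine and Subset Sums.

Suppose that $w=p$, and put $Q:=\sum_jp_j^2$. Every sequence costs $(P^2+Q)/2$, and $W^*(t)$ is the least subset sum that is at least $P-t$.

List the $2^n$ subset sums in nondecreasing order, with multiplicity. Call the intervals between consecutive entries *gaps*, and let $\Gamma$ be the sum of their squared lengths. Integrating $W^*$ one gap at a time gives

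$$S=\tfrac12(P^2+Q),\qquad K=\tfrac12(P^2+\Gamma).\tag{3}$$

Foresight is thus valuable when the jobs are large but their subset sums are closely spaced.

Large jobs force some gaps. Number the jobs so that $p_1\ge\dots\ge p_n$ and put $T_j:=\sum_{i>j}p_i$. If $p_j>T_j$, then $(T_j,p_j)$ is a gap, because a subset either contains a job $i\le j$ or has length at most $T_j$. These gaps are disjoint, since $p_{j+1}\le T_j$. The following lemma bounds $Q$ in terms of them.

**Lemma 2.** *If $R,G>0$ and $G^2-3RG+R\le0$, then for every $u\ge0$,*

$$Q-R\sum_j\big((p_j-T_j-u)^+\big)^2\le G\big((P+u)^2-u^2\big).\tag{4}$$

**Proof.** It suffices to show that

$$p^2-R\big((p-T)^+\big)^2\le G\big((p+T)^2-T^2\big)\quad\text{for }p,T\ge0,$$

since the right sides telescope when $p=p_j$ and $T=T_j+u$. The hypothesis implies $G>1/3$, which settles the case $p\le T$. If $p=T+d$ with $d>0$, the right side minus the left side is

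$$(3G-1)T^2+2(2G-1)Td+(R+G-1)d^2.$$

This form is nonnegative because $(2G-1)^2-(3G-1)(R+G-1)=G^2-3RG+R\le0$. ∎

For $R\ge1$, define

$$\sigma_n(R):=\sum_{k=1}^n\frac1{2^kR-1}.$$

The free parameter $R$ is what allows an induction, since removing the largest job doubles it.

**Proposition 2.** *For any $n$ positive lengths and any $R\ge1$,*

$$R(P^2+\Gamma)-Q\ge\frac{P^2}{\sigma_n(R)}.\tag{5}$$

**Proof.** Equality holds for $n=1$. For $n\ge2$ we distinguish two cases.

*Case 1: $p_1\ge T_1$.* Let $\Gamma'$ and $Q'$ refer to jobs $2,\dots,n$. The subset sums form two translates of the subset sums of these jobs, separated by a gap of length $p_1-T_1$. Hence

$$P^2+\Gamma=2p_1^2+2(T_1^2+\Gamma').\tag{6}$$

By induction with parameter $2R$, and then by the Cauchy–Schwarz inequality, the left side of (5) is

$$(2R-1)p_1^2+\big[2R(T_1^2+\Gamma')-Q'\big]\ge(2R-1)p_1^2+\frac{T_1^2}{\sigma_{n-1}(2R)}\ge\frac{P^2}{(2R-1)^{-1}+\sigma_{n-1}(2R)}.$$

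The last denominator is $\sigma_n(R)$.

*Case 2: $p_1<T_1$.* Now every forced gap $(T_j,p_j)$ lies below $P/2$, so its reflection in $P/2$ is a further gap. There are $N:=2^n-1$ gaps in all, of total length $P$. For $\gamma\ge0$, summing the identity $g^2=2\gamma g-\gamma^2+(g-\gamma)^2$ over their lengths $g$ gives

$$\Gamma\ge2\gamma P-N\gamma^2+2\sum_j\big((p_j-T_j-\gamma)^+\big)^2.$$

Put $x:=1/R\in(0,1]$ and let $G$ be the smaller root of $G^2-6RG+2R=0$. Checking signs at $1/3$ and $0.36$ shows that

$$\tfrac13<G<0.36,\qquad G=\tfrac13+\tfrac16xG^2.\tag{7}$$

Lemma 2, with $2R$ in place of $R$ and $u=\gamma$, yields

$$R(P^2+\Gamma)-Q\ge(R-G)(P^2+2\gamma P)-RN\gamma^2.$$

Choose $\gamma:=(R-G)P/(RN)$ and put $q:=2^{-n}$. The right side becomes

$$P^2R\,\frac{(1-Gx)(1-qGx)}{1-q}.$$

It remains to prove that

$$\frac{R\sigma_n(R)}{1-q}\ge\frac1{(1-Gx)(1-qGx)}.\tag{8}$$

Let $h_i:=1+q+\dots+q^i$ and $c_i:=1/(2^{i+1}-1)$. Expanding the geometric series shows that the two sides of (8) are $\sum_{i\ge0}h_ic_ix^i$ and $\sum_{i\ge0}h_iG^ix^i$. We have $c_i>G^i$ for all $i\ge2$, because $c_2=1/7>G^2$ and $c_{i+1}/c_i\ge3/7>G$.

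Keep only the terms $i=1,2,3$, and use $h_i\ge h_1$ and (7). The difference of the two sides is then at least

$$h_1x^2\Big[\tfrac17-\tfrac76G^2+x\big(\tfrac1{15}-G^3\big)\Big].$$

By (7), $G^2=\frac19+\frac16xG^2(G+\frac13)\le\frac19+0.015x$ and $\frac1{15}-G^3\ge0.02$. The bracket is therefore at least $\frac17-\frac7{54}-0.0175x+0.02x>0$. This proves (8). ∎

Let $\kappa_n\ge1$ be the unique solution of $\sigma_n(\kappa_n)=1$. Then $\kappa_1=1$, $\kappa_2=(3+\sqrt3)/4$ and $\kappa_3=1.273\ldots$. The sequence increases to the solution $\kappa=1.3626\ldots$ of

$$\frac1{2\kappa-1}+\frac1{4\kappa-1}+\frac1{8\kappa-1}+\cdots=1.$$

We can now state the main result.

**Theorem 1.** *For $n$ jobs on one machine, $S\le\kappa_nK$. Equality holds for*

$$w_k=p_k=\frac1{2^k\kappa_n-1},\qquad k=1,\dots,n.\tag{9}$$

**Proof.** For $w=p$, the inequality follows from (3) and Proposition 2 with $R=\kappa_n$. Since $\kappa_n$ increases with $n$, Lemma 1 extends it to all weights.

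In (9) we have $P=1$ and $p_k>2p_{k+1}$, so $p_k>T_k$ for every $k$. Repeated use of (6) gives $P^2+\Gamma=\sum_k2^kp_k^2$. Thus

$$\kappa_n(P^2+\Gamma)-Q=\sum_k(2^k\kappa_n-1)p_k^2=\sum_kp_k=P^2.\qquad∎$$

Combining this with Proposition 1 gives the answer for each level of downtime.

**Corollary 1.** *For $n$ jobs on one machine with constant downtime rate $a>0$, the expected cost of WSPT is at most*

$$\frac{(1+a)\kappa_n}{\kappa_n+a}\,WS.\tag{10}$$

*For every $n$ and $a$, this factor is the supremum of $RP/WS$ over $n$-job instances of the Poisson model with $\lambda r=a$. It increases to $\kappa_n$ as $a\to\infty$.* ∎

Equivalently, breakdowns add $aS$ to the expected cost of WSPT, and perfect foresight recovers at most the fraction $1-1/\kappa\approx26.6\%$ of this amount.

Lemma 2 also covers machines whose downtime rate falls with use, so that $\mathbb ED[0,t)$ is concave. Renewal failures with decreasing failure rate are an example (Brown [1980]). Stiller and Wiese [2010] proved that WSPT is within the tight factor $(1+\sqrt3)/2$ of the best fixed sequence for concave costs. The same factor holds against the clairvoyant.

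**Theorem 2.** *On one machine, if $\mathbb ED[0,t)$ is concave in $t$, then WSPT has expected cost at most $\frac{1+\sqrt3}2\,WS$.*

**Remark.** The factor is sharp already for deterministic $D$, by the result of Stiller and Wiese.

**Proof.** Put $R:=(1+\sqrt3)/2$ and $\mu(dt):=dt+\mathbb ED(dt)$. By (1), WSPT has expected cost $\int W\,d\mu$, and $WS\ge\int W^*d\mu$. The measure $\mu$ has a nonincreasing density, apart from a possible atom at $0$, where $W=W^*$. By Lemma 1, it therefore suffices to show that

$$f(s):=\int_0^s(W-RW^*)\,dt\le0$$

for all $s$, when $w=p$ and the order is arbitrary.

Between completions $W$ is constant and $W^*$ is nonincreasing, so $f$ is convex there. We may thus assume that $s$ is a completion time. Let $p_1\ge\dots\ge p_k$ be the lengths of the jobs finished by time $s$, let $T_j:=\sum_{j<i\le k}p_i$, and let $u:=P-s$. The nonempty intervals $(T_j+u,p_j)$ are disjoint, lie in $[u,P]$, and contain no subset sum. Hence

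$$2\int_0^sW\,dt=P^2-u^2+\sum_{j\le k}p_j^2,\qquad 2\int_0^sW^*dt\ge P^2-u^2+\sum_{j\le k}\big((p_j-T_j-u)^+\big)^2.$$

The choice $G=R-1$ satisfies $G^2-3RG+R=0$. Lemma 2, applied to these $k$ jobs, now gives $f(s)\le0$. ∎

## 4. Precedence Constraints and Job Merging.

A precedence order is *series-parallel* if it can be built from single jobs by repeatedly joining two orders, either with no relations between them or with every job of the first preceding every job of the second. Chains, in-trees and out-trees are examples. The algorithm of Lawler [1978] finds a sequence attaining $S$ for these orders.

Lemma 1 no longer applies. In its place we use the concavity of $K$ in the lengths as well as in the weights. Call $I\subseteq J$ an *initial set* if it contains all predecessors of its members. Allowing zero lengths and weights, we have

$$K=\int_0^\infty\min\{w(J\setminus I):p(I)\le t\}\,dt=\int_0^{w(J)}\min\{p(I):w(I)\ge y\}\,dy,\tag{11}$$

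where $I$ ranges over initial sets. Indeed, both integrals give the area of the set of $(t,y)\in[0,P]\times[0,w(J)]$ for which no initial set has $p(I)\le t$ and $w(I)\ge y$. This is the two-dimensional Gantt chart viewed along its two axes (compare Megow and Verschae [2018]). It follows that $K$ is continuous, concave in $w$ for fixed $p$, and concave in $p$ for fixed $w$.

**Theorem 3.** *For $n$ jobs on one machine with series-parallel precedence constraints, $S\le\kappa_nK$. Consequently, Corollary 1 holds for this class, with WSPT replaced by a sequence attaining $S$.*

**Proof.** Suppose the inequality fails. Choose a counterexample with the fewest jobs and, subject to that, the fewest comparable pairs. Normalize so that $p(J)=w(J)=1$. For this precedence order, choose $(p,w)$ to maximize $S-\kappa_nK$, and among the maximizers choose one that maximizes $\|p\|^2+\|w\|^2$. This choice has the following consequence.

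$(*)$ The point $(p,w)$ is not interior to a segment of normalized data on which only $p$, or only $w$, varies and $S$ is affine.

On such a segment $S-\kappa_nK$ would be convex with an interior maximum, and hence constant. That contradicts the strict convexity of the squared norm.

No job has $p_j=w_j=0$, since it could be deleted. Thus every nonempty set $U$ of jobs has a ratio $\rho(U):=w(U)/p(U)\in[0,\infty]$.

By Theorem 1 and continuity, there is at least one precedence relation. A lowest series composition in the construction of the order gives nonempty sets $A$ and $B$ with these properties:

- there are no relations within $A$ or within $B$;
- all of $A$ precedes all of $B$;
- every other job precedes all of $M:=A\cup B$, follows all of $M$, or is unrelated to $M$.

We use the standard interchange argument of Sidney [1975] and Lawler [1978]. Suppose a feasible sequence contains consecutive strings $U,X,V$, where $U,V\subseteq M$, $X\cap M=\emptyset$ and $\rho(U)\le\rho(V)$. The jobs of $X$ are then unrelated to $M$. If $\rho(X)\ge\rho(U)$, we may move $X$ before $U$ without increasing the cost. Otherwise we may move it after $V$. So $U$ and $V$ can be made adjacent, and then interchanged if precedence permits, without increasing the cost. In particular, some optimal sequence lists each of $A$ and $B$ by nonincreasing ratio, with ties broken as we please.

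Let $A_0$ consist of the jobs of least ratio in $A$, and $B_0$ of the jobs of greatest ratio in $B$. Suppose $\rho(A_0)\ge\rho(B_0)$, and delete the relations between $A$ and $B$. The order remains series-parallel. By the interchange argument, some optimal sequence still puts $A$ before $B$, so $S$ is unchanged. Since $K$ does not increase, this contradicts minimality. Hence $\rho(A_0)<\rho(B_0)$, and in particular $p(A_0)>0$ and $w(B_0)>0$.

The interchange argument now lets us join $A_0$ into one string, then $B_0$, and then the two strings. Thus some optimal sequence contains $A_0B_0$ consecutively, with each part in a prescribed order. Form a series-parallel instance by merging this string into one job, which follows $A\setminus A_0$ and precedes $B\setminus B_0$. If $S'$ and $K'$ refer to the merged instance, then

$$S=S'-\sum_{j\in A_0\cup B_0}w_j\,\ell_j,\tag{12}$$

where $\ell_j$ is the total length of the jobs after $j$ in the string.

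Suppose $w(A_0)>0$. Scale the weights in $A_0$ by one factor near $1$ and those in $B_0$ by another, preserving their total. The sets $A_0$ and $B_0$, the inequality between their ratios, and $S'$ are all unchanged. By (12), $S$ is affine along this segment, contrary to $(*)$. So $w(A_0)=0$. Scaling lengths instead shows that $p(B_0)=0$. The sum in (12) therefore vanishes, and $S=S'$.

Finally, let $I$ be an initial set of the original instance. If $A\subseteq I$, replace it by $I\cup B_0$; otherwise replace it by $I\setminus A_0$. The result corresponds to an initial set of the merged instance, with no more length and no less weight. By (11), $K'\le K$. Minimality now gives

$$S=S'\le\kappa_nK'\le\kappa_nK,$$

a contradiction. The last assertion follows from Proposition 1 and the instance (9). ∎

## 5. Parallel Machines and Cycle Packing.

Now consider $m$ identical machines that all stop together, as in a power failure, with no precedence constraints. The WSPT list rule starts the next job, in ratio order, whenever a machine becomes free. Without downtime its worst ratio to the optimum is $(1+\sqrt2)/2$ (Kawaguchi and Kyan [1986]). Against the clairvoyant, the worst case comes from the cycle structure of permutations.

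**Theorem 4.** *On identical machines with common downtime of constant rate, the WSPT list rule has expected cost at most $\frac53WS$. Over all numbers of machines and all instances of the Poisson model, the factor $5/3$ is best possible for this rule, and*

$$\frac e{e-1}\le\sup\frac{RP}{WS}\le\frac53.$$

**Proof.** Let $L$ be the cost of the list schedule without downtime. Since $WS\ge(1+a)K$, the upper bounds follow from $L\le\frac53K$. By Lemma 1 we may take $w=p$.

Put $V:=P/m$. Arrange the jobs along $[0,V]$ by nondecreasing length, giving job $j$ an interval of length $p_j/m$. Let $x(u)$ be the length of the job at $u$, and put $y(u):=\max\{u,x(u)\}$. The jobs finished by time $t$ each have length at most $t$, and their total length is at most $mt$. Hence $W^*(t)\ge m\,|\{u:y(u)>t\}|$, and

$$K\ge m\int_0^Vy(u)\,du.\tag{13}$$

Let $b$ be the least machine load in the list schedule, and let machine $i$ have load $b+\delta_i$. Then $\sum_i\delta_i=m(V-b)$. If $\delta_i>0$, the last job on machine $i$ starts by time $b$ and so has length at least $\delta_i$. Select a portion of length $\delta_i/m$ from the interval of each such job. These portions have total length $V-b$, and $x$ is nondecreasing, so $\sum_i\delta_i^2\le m\int_b^Vx$. Also $Q=m\int_0^Vx$. Therefore

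$$\frac Lm=\frac1{2m}\Big(\sum_i(b+\delta_i)^2+Q\Big)\le bV-\frac{b^2}2+\frac12\int_b^Vy+\frac12\int_0^Vy.$$

Using (13) and then $y(u)\ge u$, we obtain

$$\frac{L-\frac53K}m\le bV-\frac{b^2}2-\frac76\int_0^by-\frac23\int_b^Vy\le-\frac34\Big(b-\frac{2V}3\Big)^2\le0.$$

For the lower bounds, let $m=N!$ and take $m/k$ jobs of length $k$ for each $k=1,\dots,N$. For an integer $t\le N$, the $t!$ permutations of $t$ letters contain altogether $t!/k$ cycles of each length $k\le t$. Assign each permutation to $m/t!$ machines, and read its cycles as jobs. This packs all jobs of length at most $t$ so that every machine is filled exactly to time $t$. Thus $W^*(t)$ is the weight of the jobs longer than $t$, and for any weights

$$K=\sum_jw_jp_j.$$

By Proposition 1, letting $\lambda\to0$ and then $a\to\infty$, it remains to bound $L/K$ and $S/K$ from below.

First take $w=p$, so that $K=mN(N+1)/2$ and every list is a WSPT list. Let $N$ be divisible by $3$ and put $b:=2N/3$. List the jobs of length at most $b$ by their starting times in the packing for $t=b$, followed by all other jobs. List scheduling reproduces these starting times. There are at most $m\ln(3/2)<m$ other jobs, so all of them start at time $b$. Hence

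$$\frac Lm=\frac{b^2}2+\frac{b(b+1)}4+\sum_{k=b+1}^N(b+k)=\frac56N^2+O(N),$$

and $L/K\to5/3$.

Next take $w_j=1/p_j$. Then $K=n=mH_N$, where $H_N:=\sum_{k\le N}1/k$. In a schedule attaining $S$, every job starts by time $P/m=N$, so $C_j\le2N$. Put $z_j:=(C_j+1)/p_j$ and $\psi(z):=\ln\frac z{z-1}$. At most $m$ jobs run at once, so

$$\sum_j\psi(z_j)=\sum_j\int_{C_j-p_j}^{C_j}\frac{dt}{1+t}\le m\ln(2N+1).$$

By convexity, the average $\bar z$ of the $z_j$ satisfies $\psi(\bar z)\le\ln(2N+1)/H_N$, which tends to $1$. Since $\psi$ is decreasing, $\liminf\bar z\ge e/(e-1)$. Finally, $S/K=\bar z-H_N^{-1}\sum_{k\le N}k^{-2}$. ∎

## 6. The Repeat Model and Uptime Matching.

We return to one machine with Poisson failures and no precedence constraints, but now a failure destroys the work done on the current job. Job $j$ requires an interval of operating time of length $p_j$ with no failure in its interior. Attempts may be abandoned and the machine may idle. Failures occur whether or not it is busy. Equations (1) and (2) still hold.

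If job $j$ is attempted until it succeeds, the expected operating time required is

$$s_j:=\phi(p_j),\qquad\text{where }\phi(x):=(e^{\lambda x}-1)/\lambda.$$

The classical *index rule* treats the jobs in this way, in nonincreasing order of $w_j/s_j$ (see Frostig [1991] and Cai *et al* [2003]). A clairvoyant can also match jobs to uptimes, using short uptimes for short jobs while waiting for a long one. The gain from doing so is unbounded.

**Theorem 5.** *Fix $\lambda>0$ and $r\ge0$ in the repeat model. On $n$ jobs, the index rule has expected cost at most $(H_n+\frac12)WS$. Moreover, over $n$-job instances,*

$$\ln n-3\le\sup\frac{RP}{WS}\le\ln n+\frac32.$$

**Proof.** With the jobs in index order, the rule has expected cost $(1+a)\sum_jw_j\sum_{i\le j}s_i$. This is linear in $w$, while $WS$ is superadditive. As in Lemma 1, we may therefore take $w=s$. The expected cost is then

$$\frac{1+a}2\Big[\Big(\sum_js_j\Big)^2+\sum_js_j^2\Big]\tag{14}$$

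in any order. Renumber the jobs so that $s_1\ge\dots\ge s_n$, and put $s_{n+1}:=0$.

Let $\theta_{k,i}$ be the calendar time of the $i$th completion when copies of job $k$ are attempted one after another from time zero. Then $\mathbb E\theta_{k,i}=(1+a)is_k$. In every scenario, this greedy procedure finds $i$ disjoint failure-free intervals of length $p_k$ as early as possible, by induction on $i$. So in any schedule, the $i$th completion among jobs $1,\dots,k$ occurs no earlier than $\theta_{k,i}$.

Every schedule consequently costs at least $\sum_k(s_k-s_{k+1})\sum_{i\le k}\theta_{k,i}$. Taking expectations and using the Cauchy–Schwarz inequality in the last step,

$$\frac{WS}{1+a}\ge\sum_k(s_k-s_{k+1})s_k\frac{k(k+1)}2\ge\sum_k(s_k^2-s_{k+1}^2)\frac{k(k+1)}4=\frac12\sum_kks_k^2\ge\frac{(\sum_ks_k)^2}{2H_n}.$$

Every schedule also costs at least $\sum_ks_k\theta_{k,1}$, so $WS\ge(1+a)\sum_ks_k^2$. Comparison with (14), together with $H_n\le\ln n+1$, proves the upper bounds.

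For the lower bound, we first claim that when $w=s$,

$$RP\ge\frac{1+a}2\Big(\sum_js_j\Big)^2.\tag{15}$$

Under a nonanticipative policy, let $X(t)$ be the completed weight plus $\phi(x)$, where $x$ is the age of the current attempt (zero if idle). During an attempt, $X$ grows at rate $1+\lambda\phi(x)$ and drops by $\phi(x)$ at rate $\lambda$. A completion leaves $X$ unchanged and an abandonment lowers it. Hence $X(t)-t$ is a supermartingale, and $\mathbb EW(t)\ge\sum_js_j-t$. Integration and (2) give (15).

Let $M$ be the largest integer with $M(M+1)/2\le n$, and let $\epsilon>0$ be small. For $i=1,\dots,M$, take $i$ jobs of length $\ell_i$ and weight $\phi(\ell_i)$, where

$$e^{-\lambda\ell_i}=\epsilon\,i(i+1)/2.$$

Any remaining jobs have weight zero and can be ignored.

Say that an uptime has class $i$ if its length lies in $[\ell_i,\ell_{i-1})$, where $\ell_0:=\infty$. This has probability $\epsilon i$. The clairvoyant places the $h$th job of length $\ell_i$ in the $h$th uptime of class $i$. By Wald's identity, that uptime ends at expected calendar time at most $(1+a)h/(\lambda\epsilon i)$. Since $\phi(\ell_i)\le2/(\lambda\epsilon i(i+1))$, summing over $h\le i\le M$ gives

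$$WS\le\frac{(1+a)H_M}{(\lambda\epsilon)^2}.$$

As $\epsilon\to0$, the total weight multiplied by $\lambda\epsilon$ tends to $2(H_{M+1}-1)$. By (15),

$$\sup\frac{RP}{WS}\ge\frac{2(H_{M+1}-1)^2}{H_M}\ge2H_{M+1}-4.$$

Finally, $H_{M+1}\ge\ln(M+2)+1-\ln2$ and $(M+2)^2>2n$. The last bound thus exceeds $\ln n-2-\ln2>\ln n-3$. ∎

## Conclusion.

We have measured the distance between the easy and hard versions of the breakdown example of Birge and Dempster. On one machine with work resumed and a constant downtime rate, foresight can remove at most about $26.6\%$ of the delay cost due to breakdowns. The worst case is known exactly for every number of jobs and every downtime rate, and series-parallel precedence constraints do not enlarge it. When Poisson failures destroy work, the worst ratio grows as $\ln n$.

We have not determined whether $S\le\kappa_nK$ holds for arbitrary precedence constraints. The exact constant for optimal policies on parallel machines, which lies between $e/(e-1)$ and $5/3$, also remains open.

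## References.

J.R. Birge and M.A.H. Dempster (1996). Stochastic programming approaches to stochastic scheduling. *Journal of Global Optimization* **9**, 417–451.

J.R. Birge, J.B.G. Frenk, J. Mittenthal and A.H.G. Rinnooy Kan (1990). Single machine scheduling subject to stochastic breakdowns. *Naval Research Logistics* **37**, 661–677.

M. Brown (1980). Bounds, inequalities, and monotonicity properties for some specialized renewal processes. *Annals of Probability* **8**, 227–240.

X. Cai, X. Sun and X. Zhou (2003). Stochastic scheduling with preemptive-repeat machine breakdowns to minimize the expected weighted flow time. *Probability in the Engineering and Informational Sciences* **17**, 467–485.

W.L. Eastman, S. Even and I.M. Isaacs (1964). Bounds for the optimal scheduling of $n$ jobs on $m$ processors. *Management Science* **11**, 268–279.

L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella and L. Stougie (2012). Universal sequencing on an unreliable machine. *SIAM Journal on Computing* **41**, 565–586.

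E. Frostig (1991). A note on stochastic scheduling on a single machine subject to breakdown: the preemptive repeat model. *Probability in the Engineering and Informational Sciences* **5**, 349–354.

W. Höhn and T. Jacobs (2015). On the performance of Smith's rule in single-machine scheduling with nonlinear cost. *ACM Transactions on Algorithms* **11**, Article 25.

T. Kawaguchi and S. Kyan (1986). Worst case bound of an LRF schedule for the mean weighted flow-time problem. *SIAM Journal on Computing* **15**, 1119–1129.

E.L. Lawler (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics* **2**, 75–90.

N. Megow and J. Verschae (2018). Dual techniques for scheduling on a machine with varying speed. *SIAM Journal on Discrete Mathematics* **32**, 1541–1571.

U. Schwiegelshohn (2011). An alternative proof of the Kawaguchi–Kyan bound for the Largest-Ratio-First rule. *Operations Research Letters* **39**, 255–259.

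J.B. Sidney (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research* **23**, 283–298.

W.E. Smith (1956). Various optimizers for single-stage production. *Naval Research Logistics Quarterly* **3**, 59–66.

S. Stiller and A. Wiese (2010). Increasing speed scheduling and flow scheduling. In *Algorithms and Computation (ISAAC 2010)*, Lecture Notes in Computer Science **6507**, 279–290.
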